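\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1}~~}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DDD}{\mathfrak D}
\newcommand{\FFF}{\mathfrak F}
\newcommand{\GGG}{\mathfrak G}
\newcommand{\LLL}{\mathfrak L}
\newcommand{\TTT}{\mathfrak T}
\newcommand{\oo}{{\bf o}}
\newcommand{\0}{{\bf 0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{An Integer Min-Max-Theorem for\\ Sums of $k$-Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber and Kolmogorov expressed the minimum of one $k$-submodular function as a
maximum over unified vectors. We extend their theorem to sums of any number of
$k$-submodular functions, with a separate dual vector for each summand. This
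gives $k$-submodular versions of Edmonds' intersection theorem and Frank's
separation theorem.

The dual vectors can be taken unified up to signs. For integer functions they
can be taken half-integer, and this is best possible. If their entries may be
changed by one half, an integer optimum always exists. We also prove integer
Min-Max-Theorems for sums of submodular functions on products of stars and
arbitrary finite lattices, and on products of oriented trees.
\end{abstract}

\section{Introduction}

The duality theory of submodular set functions has two levels. The first is
Edmonds' Min-Max-Theorem, which describes the minimum of one function in terms
of its polyhedron. The second is his intersection theorem \cite{Edmonds}, or
equivalently Frank's separation theorem \cite{Frank}: if $f$ and $g$ are integer
submodular functions with $f+g\ge0$, then an integer modular function lies
between $-g$ and $f$. The second level contains the first, and its integrality
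is the source of results such as the matroid intersection theorem.

For {\bf $k$-submodular functions}, which are defined on products of stars with
$k$ leaves, the first level was established by Huber and Kolmogorov \cite{HK}.
Their dual objects are \emph{unified} vectors, given by one non-negative number
and one leaf per coordinate. Fujishige and Tanigawa \cite{FT} proved a
Min-Max-Theorem for one function on a product of stars and diamonds, and derived
from it both this result and that of Kuivinen \cite{Kuivinen} on diamonds.

\myparagraph{This work: sums of functions.}
We establish the second level. Two obstacles have to be overcome. For $k\ge3$
every $k$-modular function is constant, so subtracting a dual solution need not
preserve $k$-submodularity. Moreover, already for $k=2$ two integer
bisubmodular polyhedra can meet without having an integer point in common.

{\bf Our results} are the following. In Section~\ref{sec:main} we prove a
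Min-Max-Theorem for sums of $k$-submodular functions. It has a half-integer
optimum that is unified up to signs, and an integer optimum that is almost of
this form. The theorem of \cite{HK}, including its integer version, is a special
case. In Section~\ref{sec:lattices} we prove an integer Min-Max-Theorem for sums
on products of stars and arbitrary, not necessarily modular, finite lattices.
These include the domains of \cite{FT,Kuivinen}. Section~\ref{sec:trees} treats
tree-submodular functions. Section~\ref{sec:disc} shows that three natural
strengthenings of the main theorem are false.

\myparagraph{Related work: VCSPs and linear programming.}
Thapper and \v{Z}ivn\'y \cite{TZ}, see also \cite{KTZ}, showed that the basic
linear programming relaxation of a valued constraint satisfaction problem (VCSP)
is exact for $k$-submodular, lattice-submodular and tree-submodular costs. By
linear programming duality, this gives a min-max formula for sums in which the
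dual ranges over \emph{all real} sums of unary functions. What we add is the
form of the dual solution and, above all, its integrality. Integrality is
classical for distributive lattices \cite{Frank,FujiBook} and for
$L^\natural$-convex functions \cite{Murota}. To our knowledge it was not known
for general $k$-submodular functions with $k\ge2$, or for non-distributive
lattices.

\myparagraph{Further related work.}
Murota and Tamura \cite{MT} derived the bisubmodular Min-Max-Theorem from an
integer Fenchel duality in which one of the two functions is separable. For
$k=2$ our half-integer statement follows from the standard description of the
faces of bisubmodular polyhedra, see \cite{BC,FujiBook}, and we do not claim
that case as new. Our proof uses the Lov\'asz extension, whose convexity is due
to Qi \cite{Qi} for $k=2$ and to Hirai \cite{Hirai} on products of trees. A
continuous sum rule for convex functions on spaces of bounded curvature is given
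in \cite{LLN}. Recently, Mizutani \cite{Mizutani} minimized submodular functions
on products of modular lattices in strongly polynomial time. We make no
algorithmic claim here.

\section{Definitions and Notations}

We mostly use the notation of \cite{HK}. Let $k\ge2$, and let $\TTT$ be a star
with root $\oo$ and a set $\LLL$ of $k$ leaves. The operations $\sqcap,\sqcup$
are commutative and idempotent, and for distinct leaves $a,b$ they satisfy
\[
a\sqcap b=a\sqcup b=a\sqcap\oo=\oo,\qquad a\sqcup\oo=a .
\]
They act on $\TTT^n$ coordinatewise. We write $\0=(\oo,\dots,\oo)$,
$\supp T=\{i\mid T_i\ne\oo\}$, and $T\preceq U$ if $T\sqcap U=T$. A
\emph{conflict} of $T$ and $U$ is a coordinate in which they are distinct
leaves. By $d$ we denote distance in a tree, and $|t|:=d(\oo,t)$. The bracket
$[\,\cdot\,]$ around a statement is $1$ if it holds and $0$ otherwise, and
$\|\cdot\|$ is the $L^1$-norm.

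A function $f:\TTT^n\to\RR\cup\{+\infty\}$ is \emph{$k$-submodular} if
\begin{equation}\label{eq:sub}
f(T\sqcap U)+f(T\sqcup U)\le f(T)+f(U)\qquad\text{for all }T,U .
\end{equation}
This property is preserved under sums and under minimizing over some of the
coordinates. We call $f$ \emph{normalized} if $f(\0)=0$, and \emph{integer}
(\emph{half-integer}) if its finite values lie in $\ZZ$ (in $\frac12\ZZ$). Stars
with different numbers of leaves are covered by adding leaves on which $f$ is
$+\infty$. Two applications of \eqref{eq:sub} give, for finite $f$,
\begin{equation}\label{eq:three}
f(T)+2f(X)\ge f(T\sqcap X)+f\big((T\sqcup X)\sqcap X\big)
              +f\big((T\sqcup X)\sqcup X\big).
\end{equation}

A function $h$ is \emph{separable} if $h(T)=\sum_i h_i(T_i)$ with real-valued
$h_i$ and $h_i(\oo)=0$. For a leaf $\ell$, let $\sigma_\ell:\TTT\to\ZZ$ be $0$
at $\oo$, $1$ at $\ell$, and $-1$ at all other leaves. The function
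$-\sigma_\ell$ satisfies \eqref{eq:sub}, with strict inequality exactly for two
distinct leaves other than $\ell$. For distinct leaves $a,b$ we have
\begin{equation}\label{eq:sigma}
\sigma_b\le-\sigma_a .
\end{equation}
For $(x,L)\in\RR^n\times\LLL^n$ put
$\overline{(x,L)}(T):=\sum_i x_i\sigma_{L_i}(T_i)$. We call these functions
\emph{signed unified}; the unified vectors of \cite{HK} are the case $x\ge0$. A
function is \emph{almost unified} if it has the form
\[
T\mapsto\overline{(x,L)}(T)+\sum_i\eps_i|T_i|
\qquad\text{with all }\eps_i\in\{0,\pm\tfrac12\}.
\]

\section{Min-Max-Theorem for Sums of $k$-Submodular Functions}\label{sec:main}

\subsection{The Min-Max-Theorem}

Let
$U^\pm(f):=\{(x,L)\in\RR^n\times\LLL^n\mid\overline{(x,L)}\le f\}$, and let
$U(f)$ be its part with $x\ge0$. The theorem of \cite{HK} states that a finite
normalized $k$-submodular function satisfies
\begin{equation}\label{eq:HK}
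\min_T f(T)=\max_{(x,L)\in U(f)}-\|x\|,
\end{equation}
with an integer maximizer if $f$ is integer. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_m:\TTT^n\to\RR$ be normalized and $k$-submodular. Then
\begin{equation}\label{eq:main}
\min_T\sum_{j=1}^m f_j(T)
=\max_{h^1\le f_1,\dots,\,h^m\le f_m}\ \sum_{i=1}^n\min_t\sum_{j=1}^m h^j_i(t),
\end{equation}
where the $h^j$ range over
\begin{itemize}
\item[(a)] the signed unified functions.
\end{itemize}
If all $f_j$ are integer, then \eqref{eq:main} also holds with the $h^j$ ranging
over either of the following classes:
\begin{itemize}
\item[(b)] the half-integer signed unified functions;
\item[(c)] the integer almost unified functions.
\end{itemize}
For $m=2$ the same leaves can be used for both functions:
\begin{equation}\label{eq:two}
\min_T\big(f_1(T)+f_2(T)\big)
=\max_{(x,L)\in U^\pm(f_1),\ (y,L)\in U^\pm(f_2)}-\|x+y\| .
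\end{equation}
If $f_1,f_2$ are integer, this maximum is attained with $2x$, $2y$ and $x+y$
integer.
\end{theorem}

To recover \eqref{eq:HK} and its integer version, take $f_2=0$ in
\eqref{eq:two}. This forces $y=0$. If $x_i<0$, replace $x_i$ by $-x_i$ and $L_i$
by another leaf. By \eqref{eq:sigma} this preserves feasibility, and it does not
change the norm.

The core of Theorem~\ref{thm:main} is a separation theorem, in which we allow
infinite values.

\begin{theorem}\label{thm:sep}
Let $f,g:\TTT^n\to\RR\cup\{+\infty\}$ be normalized and $k$-submodular with
$f+g\ge0$. Then $-g\le h\le f$ for some $h$ of class (a). If $f$ and $g$ are
integer, there are also such functions of class (b) and of class (c).
\end{theorem}

We will give $f$ and $g$ separate arguments and penalize their distance as
little as possible. The pairs that become tight use only two leaves per
coordinate, and they determine $h$.

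\subsection{Properties of the Distance and of Frames}

The first assertion of the next lemma is known, see \cite{GK,IWY}. We also need
the case of equality.

\begin{lem}\label{lem:dist}
The function $d$ is $k$-submodular on $\TTT^2$. Let $E\subseteq\TTT^2$ be closed
under $\sqcap,\sqcup$ and contain a pair with distinct entries, and suppose that
$d$ satisfies \eqref{eq:sub} with equality on $E$. Then there are distinct
leaves $a,b$ with
\[
E\subseteq\{(a,\oo),(\oo,b),(a,b),(a,a),(\oo,\oo),(b,b)\}.
\]
\end{lem}
\begin{proof}
For $p=(t,u)$ and $q=(t',u')$ let
$\Delta=d(p)+d(q)-d(p\sqcap q)-d(p\sqcup q)$.

If $p,q$ have two conflicts, then $\Delta=d(p)+d(q)$. Suppose they have exactly
one, say in the first coordinate. Then $d(t,u)=1+|u|-2[t=u]$, likewise for $q$,
and $d(p\sqcap q)+d(p\sqcup q)=|u|+|u'|$. Hence $\Delta=2-2[t=u]-2[t'=u']$. This
is non-negative, since the two equalities together would give a second conflict.
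If there is no conflict, write
$d(t,u)=\sum_{\ell}\big|[t=\ell]-[u=\ell]\big|$. The indicator of $\ell$ now
turns $\sqcap,\sqcup$ into $\min,\max$. So each $\ell$ contributes a
non-negative amount to $\Delta$, and a positive amount if $t=u'=\ell$ and
$u,t'\ne\ell$.

Thus $\Delta\ge0$ always. The three cases also show that two off-diagonal pairs
in $E$ have no conflict, and that no leaf is the first entry of one and the
second entry of the other. Hence, for some distinct leaves $a,b$, all
off-diagonal pairs of $E$ are among $(a,\oo),(\oo,b),(a,b)$. Suppose that
$(\ell,\ell)\in E$ for a leaf $\ell\ne a,b$. Its unions with the first two of
these pairs are $(\oo,\ell)$ and $(\ell,\oo)$, which are not in $E$, and with
the third it has $\Delta=2$. As $E$ contains one of the three, this is
impossible.
\end{proof}

Extend $\TTT$ to a tree $\hat\TTT$ consisting of $k$ infinite rays from $\oo$,
one through each leaf. For $w\in\hat\TTT^n$ and an integer $\theta\ge1$ define
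$w[\theta]\in\TTT^n$ as follows: its $i$-th entry is the leaf on the ray of
$w_i$ if $|w_i|\ge\theta$, and $\oo$ otherwise. Then
\begin{equation}\label{eq:levels}
d(w_i,w'_i)=\sum_{\theta\ge1}d\big(w[\theta]_i,w'[\theta]_i\big).
\end{equation}
The Lov\'asz extension of a normalized $f$ is
$\hat f(w):=\sum_{\theta\ge1}f(w[\theta])$.

A \emph{frame} is a set $\prod_i\{a_i,\oo,b_i\}$ with leaves $a_i\ne b_i$. We
identify $a_i,\oo,b_i$ with $-1,0,1$, and the two rays through $a_i,b_i$ with
$\ZZ$. A frame is closed under both operations, and within it
$(T\sqcap U)+(T\sqcup U)=T+U$. The next lemma is the standard uncrossing
argument behind \cite{Qi}.

\begin{lem}\label{lem:uncross}
Let $f$ be normalized and $k$-submodular, and let $T^1,\dots,T^N$ lie in one
frame. Then $\hat f(\sum_r T^r)\le\sum_r f(T^r)$.
\end{lem}
\begin{proof}
Replace two $\preceq$-incomparable members by their intersection and union. This
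preserves $w=\sum_rT^r$ and does not increase $\sum_rf(T^r)$. If the two have a
conflict, $\sum_r|\supp T^r|$ drops. Otherwise it is unchanged and
$\sum_r|\supp T^r|^2$ grows. So after finitely many steps we reach a chain,
which must be $w[1],\dots,w[N]$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sep}}\label{sec:proof}

Here we prove Theorem~\ref{thm:sep} for class (a), and we derive all of
Theorem~\ref{thm:main} from Theorem~\ref{thm:sep}. Classes (b) and (c) of
Theorem~\ref{thm:sep} are treated in Section~\ref{sec:int}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}, class (a)]
For $c\in\RR^n_{\ge0}$ let
\[
F_c(T,U):=f(T)+g(U)+\sum_ic_i\,d(T_i,U_i).
\]
We have $F_c\ge0$ if all $c_i$ are large. Choose $c$ with $F_c\ge0$ and $\|c\|$
minimum. For each $i$ with $c_i>0$, some zero $(T,U)$ of $F_c$ has $T_i\ne U_i$.

We may assume that all $c_i$ are positive. Indeed, minimize $f$ and $g$
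separately over the coordinates with $c_i=0$. This preserves $k$-submodularity,
the inequality $F_c\ge0$, and the existence of the zeros just mentioned. The new
functions are normalized, since their values at $\0$ are non-positive and have a
non-negative sum. A function separating them also separates the original pair.
If no coordinate remains, we take $h=0$.

Let $\FFF$ be the set of zeros of $F_c$. All summands of $F_c$ are
$k$-submodular. Hence $\FFF$ is closed under $\sqcap,\sqcup$, and each summand
satisfies \eqref{eq:sub} with equality on $\FFF$. Apply Lemma~\ref{lem:dist} to
$\{(T_i,U_i)\mid(T,U)\in\FFF\}$ for each $i$. We get a frame
$\prod_i\{a_i,\oo,b_i\}$ that contains $T$ and $U$, with $T_i\le U_i$ as
integers, for all $(T,U)\in\FFF$. In this frame let
\[
(u,v):=\sum_{(T,U)\in\FFF}(T,U).
\]
Then $u_i<v_i$ and $d(u_i,v_i)=\sum_{(T,U)\in\FFF}d(T_i,U_i)$ for all $i$. By
\eqref{eq:levels}, all $w,w'\in\hat\TTT^n$ satisfy
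\begin{equation}\label{eq:ext}
\hat f(w)+\hat g(w')+\sum_ic_i\,d(w_i,w'_i)
=\sum_{\theta\ge1}F_c(w[\theta],w'[\theta])\ge0 .
\end{equation}
By Lemma~\ref{lem:uncross}, this expression is zero for $(w,w')=(u,v)$.

Now let $T\in\TTT^n$ be arbitrary. Choose a possibly different frame containing
$T$ and $u[1]$, and compute $w=u+T$ there. Lemma~\ref{lem:uncross}, applied to
$T,u[1],u[2],\dots$, gives $\hat f(w)\le\hat f(u)+f(T)$. If $T_i=\oo$, then
$w_i=u_i$. Otherwise $w_i$ is a neighbour of $u_i$. In terms of the first frame,
it is the neighbour towards $v_i$ exactly if $u_i\ge0$ and $T_i=b_i$, or $u_i<0$
and $T_i\ne a_i$. Thus $d(w_i,v_i)=d(u_i,v_i)-\alpha_i(T_i)$, where we define
\[
\alpha_i:=\begin{cases}\sigma_{b_i}&u_i\ge0,\\-\sigma_{a_i}&u_i<0,\end{cases}
\qquad\qquad
\rho_i:=\begin{cases}\sigma_{b_i}&v_i>0,\\-\sigma_{a_i}&v_i\le0.\end{cases}
\]
Comparing \eqref{eq:ext} at $(w,v)$ and at $(u,v)$ yields
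$f(T)\ge\sum_ic_i\alpha_i(T_i)$. Moving $v$ instead of $u$ yields, symmetrically,
$g(T)\ge-\sum_ic_i\rho_i(T_i)$. From $u_i<v_i$ and \eqref{eq:sigma} we get
$\rho_i\le\alpha_i$. Writing $h_y(T):=\sum_iy_i\rho_i(T_i)$ for $y\in\RR^n$, we
conclude that $-g\le h_c\le f$.
\end{proof}

We record one more fact from this proof. Each $\rho_i$ is the identity on the
frame, and $u[1]_i\le v[1]_i$. So
$0=F_c(u[1],v[1])=(f-h_c)(u[1])+(g+h_c)(v[1])$, and therefore
\begin{equation}\label{eq:tight}
h_c(u[1])=f(u[1]),\qquad -h_c(v[1])=g(v[1]).
\end{equation}

\begin{cor}\label{cor:many}
Let $F:(\TTT^n)^m\to\RR\cup\{+\infty\}$ be normalized and $k$-submodular, with
$F(T,\dots,T)\ge0$ for all $T$. Then there are $h^1,\dots,h^m$ of class (a) with
\[
\sum_jh^j(T^j)\le F(T^1,\dots,T^m)\ \text{ for all }T^1,\dots,T^m,
\qquad\text{and}\qquad\sum_jh^j\ge0 .
\]
If $F$ is integer, the same holds for classes (b) and (c). If
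$F=\sum_jf_j(T^j)$ with normalized $f_j$, then $h^j\le f_j$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:sep} to $F$ and the function that is $0$ if
$T^1=\dots=T^m$ and $+\infty$ otherwise. For the last claim, set all arguments
but one to $\0$.
\end{proof}

We need two facts due to Edmonds \cite{Edmonds}, see also \cite{FujiBook}. For a
submodular $p:2^S\to\RR$ with $p(\emptyset)=0$, let $B(p)$ consist of the
$w\in\RR^S$ with $w(A)\le p(A)$ for all $A\subseteq S$ and $w(S)=p(S)$. Then
\[
\min_Ap(A)=\max_{w\in B(p)}\sum_i\min(w_i,0),
\qquad B\Big(\sum_jp_j\Big)=\sum_jB(p_j).
\]
For integer functions, both statements remain true when restricted to integer
vectors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The objective on the right of \eqref{eq:main} is the minimum of $\sum_jh^j$, so
it is at most the left side.

Let $P$ minimize $\sum_jf_j$ and put $S=\supp P$. For $A\subseteq S$ let $P_A$
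agree with $P$ on $A$ and be $\oo$ elsewhere. The set functions
$p_j(A):=f_j(P_A)$ are submodular, and $S$ minimizes their sum. By the first
fact, $B(\sum_jp_j)$ contains a vector $w\le0$. By the second, $w=\sum_jx^j$
with $x^j\in B(p_j)$. These vectors can be taken integer if the $f_j$ are.

On the coordinates outside $S$, consider $f_j^+(R):=f_j(P|_S,R)-f_j(P)$. These
functions are normalized and $k$-submodular, and their sum is non-negative.
Corollary~\ref{cor:many} gives $g^j\le f_j^+$ of the required class with
$\sum_jg^j\ge0$. For $T\in\TTT^n$ with restriction $R$ to these coordinates, put
\[
h^j(T):=\sum_{i\in S}x^j_i\sigma_{P_i}(T_i)+g^j(R).
\]
Let $A=\{i\in S\mid T_i=P_i\}$, and let $C$ be the set of conflicts of $T$ and
$P$. Inequality \eqref{eq:three} with $X=P$ gives
\begin{align*}
f_j(T)&\ge p_j(A)+p_j(S\setminus C)-p_j(S)+f_j^+(R)\\
      &\ge x^j(A)-x^j(C)+g^j(R)=h^j(T).
\end{align*}
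In \eqref{eq:main}, a coordinate $i\in S$ contributes $w_i$, and every other
coordinate contributes $0$. The total is $w(S)=\sum_jf_j(P)$, as required.

For $m=2$, apply Theorem~\ref{thm:sep} directly to $f_1^+,f_2^+$, so that
$g^2=-g^1$. Then $h^1=\overline{(x,L)}$ and $h^2=\overline{(y,L)}$ with a common
$L$, and $x+y$ is $w$ extended by zeros. Since
$\min_t(x_i+y_i)\sigma_{L_i}(t)=-|x_i+y_i|$, the remaining claims follow.
\end{proof}

\subsection{An Integer Maximizer}\label{sec:int}

We return to the setting of the proof for class (a), now with integer $f$ and
$g$. By \eqref{eq:tight}, the vector $c$ lies in both polyhedra
\begin{align*}
Q_f&:=\{y\in\RR^n_{\ge0}\mid h_y\le f,\ h_y(u[1])=f(u[1])\},\\
Q_g&:=\{y\in\RR^n_{\ge0}\mid -h_y\le g,\ -h_y(v[1])=g(v[1])\}.
\end{align*}
The next lemma uses the observation of \cite[Lemma 3]{HK} that tight elements
have at most one ``negative'' leaf per coordinate.

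\begin{lem}\label{lem:faces}
Let $Q$ be $Q_f$ or $Q_g$, let $y\in Q$, and let $H=\{i\mid y_i\notin\ZZ\}$.
There are disjoint sets $B_1,\dots,B_r\subseteq H$ of size at least two and
signs $s_i=\pm1$ with $\sum_{i\in B_q}s_iy_i\in\ZZ$ for all $q$, such that the
space
\[
V:=\Big\{z\in\RR^H\ \Big|\ \sum_{i\in B_q}s_iz_i=0\text{ for all }q\Big\}
\subseteq\RR^n
\]
has the following properties.
\begin{itemize}
\item[(i)] $\dim V\ge|H|/2$, and $y+z\in Q$ for all sufficiently small $z\in V$.
\item[(ii)] If $\dim V=|H|/2$, then the $B_q$ form a perfect matching of $H$,
and $y+z\in Q$ for all $z\in V$ with $\lfloor y\rfloor\le y+z\le\lceil y\rceil$.
\end{itemize}
\end{lem}
\begin{proof}
The two cases are exchanged by swapping $f$ with $g$ and $a_i$ with $b_i$, so
let $Q=Q_f$. Put $I=\{i\mid v_i\le0\}$ and $K=u[1]$. For $i\in I$ we have
$\rho_i=-\sigma_{a_i}$ and $K_i=a_i$. Let
\[
D:=\{T\mid T_i\in\{\oo,a_i\}\text{ for all }i\in I\}.
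\]
For any $y'\ge0$, the function $f-h_{y'}$ satisfies \eqref{eq:sub} whenever one
of the two arguments is in $D$, because the terms with $i\in I$ then satisfy it
with equality. Moreover, $K$, $T\sqcap K$ and $T\sqcup K$ are in $D$ for every
$T$. Hence, given the equation at $K$, the inequalities $h_{y'}(T)\le f(T)$ for
$T\in D$ imply all others in the definition of $Q$.

The set $\FFF(y):=\{T\in D\mid h_y(T)=f(T)\}$ contains $\0$ and $K$. It is
closed under both operations, and each term $y_i\rho_i$ satisfies
\eqref{eq:sub} with equality on it. For $i\in H\setminus I$ we have $y_i>0$, so
at most one leaf besides $b_i$ occurs in coordinate $i$ of $\FFF(y)$. For
$i\in I$ only the leaf $a_i$ occurs. Consequently
\[
\GGG(y):=\{(\rho_i(T_i))_{i\in H}\mid T\in\FFF(y)\}
\]
is closed under $\sqcap,\sqcup$ in $\{-1,0,1\}^H$.

Take a maximal chain $0=X^0\prec\dots\prec X^r$ in $\GGG(y)$. Put $s=X^r$ and
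$B_q=\supp X^q\setminus\supp X^{q-1}$. As $f$ is integer, so is
$\sum_{i\in B_q}s_iy_i$, and hence $|B_q|\ge2$. For $Y\in\GGG(y)$, the elements
\[
(Y\sqcap X^q)\sqcup X^{q-1}\qquad\text{and}\qquad
\big((Y\sqcup X^q)\sqcap X^q\big)\sqcup X^{q-1}
\]
lie between $X^{q-1}$ and $X^q$, so each equals one of these two. This means
that $Y$ agrees with $s$ on all or none of $B_q$, and with $-s$ on all or none
of $B_q$. Maximality also gives $(Y\sqcup X^r)\sqcup X^r=X^r$, so
$\supp Y\subseteq\supp X^r$. Thus the vectors $X^q-X^{q-1}$ span the same space
as $\GGG(y)$, and $V=\GGG(y)^\perp$. Moving along $V$ keeps all constraints of
$\FFF(y)$ tight, and $\dim V=|H|-r\ge|H|/2$. This proves (i).

If $\dim V=|H|/2$, then $r=|H|/2$, so the $B_q$ form a perfect matching. Suppose
that $z$ is as in (ii) but $y+z\notin Q$. Let $\tau<1$ be maximal with
$y':=y+\tau z\in Q$. The non-integer coordinates of $y'$ are again those of $H$.
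The set $\GGG(y')$ contains $\GGG(y)$, and by the maximality of $\tau$ it also
contains a vector not orthogonal to $z$. So $\dim\GGG(y')^\perp<|H|/2$, which
contradicts (i) for $y'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, classes (b) and (c)]
Let $y$ be a vertex of the non-empty polytope
$\{y\in Q_f\cap Q_g\mid\lfloor c\rfloor\le y\le\lceil c\rceil\}$.
Lemma~\ref{lem:faces} gives spaces $V_f,V_g\subseteq\RR^H$. Since $y$ is a
vertex, (i) implies $V_f\cap V_g=\{0\}$. So both have dimension $|H|/2$, and we
obtain perfect matchings $M_f,M_g$ of $H$.

For $i\in H$ let $\zeta_i=y_i-\lfloor y_i\rfloor-\frac12$. For a pair $\{i,j\}$
of either matching, with its signs, $s_i\zeta_i+s_j\zeta_j$ is an integer of
absolute value less than one. Hence $\zeta\in V_f\cap V_g$, and so $\zeta=0$.
Thus $h_y$ is of class (b).

The union of two matchings is bipartite. We can therefore choose
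$\eps\in\{\pm\frac12\}^H$ with $\eps_i=-\eps_j$ for all
$\{i,j\}\in M_f\cup M_g$. The function
\[
h(T):=h_y(T)+\sum_{i\in H}\eps_i|T_i|
\]
is integer and almost unified. Fix $T$. On each pair $\{i,j\}\in M_f$ set
$(z_i,z_j)=\pm\frac12(s_i,-s_j)$, choosing the sign so that
\[
z_i\rho_i(T_i)+z_j\rho_j(T_j)=\tfrac12\big|s_i\rho_i(T_i)-s_j\rho_j(T_j)\big| .
\]
The right side is at least
$\frac12\big||T_i|-|T_j|\big|\ge\eps_i|T_i|+\eps_j|T_j|$. By
Lemma~\ref{lem:faces}(ii) we have $y+z\in Q_f$, so
$h(T)\le h_{y+z}(T)\le f(T)$. The same argument with $M_g$, $-\rho$ and $-\eps$
gives $-h\le g$.
\end{proof}

\section{Products of Stars and Lattices}\label{sec:lattices}

In this section $\DDD=D_1\times\dots\times D_n$, where each $D_i$ is a star with
at least two leaves or a finite lattice with at least two elements. In a
lattice, $\sqcap$ and $\sqcup$ are meet and join, and $\oo$ is the least
element. A function on $\DDD$ is \emph{submodular} if it satisfies
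\eqref{eq:sub}.

\begin{theorem}\label{thm:lattice}
Let $f_1,\dots,f_m:\DDD\to\ZZ$ be normalized and submodular. Then
\eqref{eq:main} holds with the $h^j$ ranging over the integer separable
functions.
\end{theorem}

We say that a family of normalized integer functions $f_j$ \emph{splits} if
there are integer separable $h^j\le f_j$ with $\sum_jh^j\ge0$. It suffices to
show that submodular families with $\sum_jf_j\ge0$ split. Indeed, if the minimum
of the sum is $\mu\le0$, add the submodular function
$f_{m+1}(T)=-\mu\,[T\ne\0]$. A splitting of the enlarged family has
$\sum_{j\le m}h^j\ge-h^{m+1}\ge\mu$.

So assume $\sum_jf_j\ge0$. We will reduce the lattice coordinates to an acyclic
situation, where ordinary dynamic programming applies and submodularity is not
needed.

\begin{lem}\label{lem:forest}
Let $\varphi_1,\dots,\varphi_N$ be finite normalized integer functions with
non-negative sum, each depending only on a given set of coordinates. If the
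incidence graph of functions and coordinates is a forest, then the family
splits.
\end{lem}
\begin{proof}
We use induction on $N$. Some function, say $\varphi_1$, shares at most one
coordinate with the others. If it shares none, then $\varphi_1$ and the sum of
the others are both non-negative; take $h^1=0$ and apply induction. Otherwise
let it share $i$ with $\varphi_2$, and put
$\psi(t)=\min\{\varphi_1(T)\mid T_i=t\}$. Then
$\psi(T_i)+\sum_{j\ge2}\varphi_j(T)\ge0$, and $T=\0$ gives $\psi(\oo)=0$. Split
the family $\varphi_2+\psi,\varphi_3,\dots,\varphi_N$, subtract $\psi$ from the
first of the resulting functions, and take $h^1=\psi$.
\end{proof}

Fix pairwise distinct powers of two $\delta_{ij}$, one for each lattice
coordinate $i$ and each $j\le m$. A \emph{schedule} consists of
\begin{itemize}
\item a leaf $L_i$ and a real time $\lambda_i\ge0$ for each star;
\item a chain $\oo=c_{i0}\preceq c_{i1}\preceq\dots\preceq c_{ir_i}$ ending at
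the greatest element, and real times
$\lambda_{i1}\ge\dots\ge\lambda_{ir_i}\ge0$, for each lattice.
\end{itemize}
It defines paths $X_j:(0,\infty)\to\DDD$ for $j=1,\dots,m$. In a star
coordinate, $X_j(\theta)$ is $L_i$ if $\theta\le\lambda_i$ and $\oo$ otherwise.
In a lattice coordinate it is $c_{iq}$, where $q$ is the largest index with
$\theta\le\lambda_{iq}+\delta_{ij}$, or $q=0$ if there is none. The \emph{cost}
of the schedule is $\sum_j\int_0^\infty f_j(X_j(\theta))\,d\theta$.

A schedule of minimum cost exists. To see this, note that each chain can be made
a maximal chain without repetitions, leaving the paths unchanged. For each of
the finitely many choices of leaves and maximal chains, the cost is a continuous
function of the times that is affine on each of finitely many polyhedra. All
paths coincide outside the intervals
$[\lambda_{iq},\lambda_{iq}+\max_j\delta_{ij}]$, whose total length is bounded.
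As $\sum_jf_j\ge0$, the cost is bounded below, so it attains its minimum.

Fix an optimal schedule. By deleting redundant indices, we make its chains
strictly increasing and the times along each chain strictly decreasing. We
define a new domain $\DDD'$ and a map $\pi:\DDD\to\DDD'$ coordinatewise.
\begin{itemize}
\item A star with $\lambda_i=0$ is called \emph{idle}. It is kept, and $\pi$ is
the identity.
\item A star with $\lambda_i>0$ is replaced by the star $\{-1,0,1\}$, and $\pi$
is $\sigma_{L_i}$. The \emph{$j$-time} of this coordinate is $\lambda_i$.
\item A lattice is replaced by the intervals $[c_{i,q-1},c_{iq}]$, each a new
coordinate $(i,q)$. There $\pi$ sends $t$ to $(t\sqcap c_{iq})\sqcup c_{i,q-1}$.
The $j$-time of $(i,q)$ is $\lambda_{iq}+\delta_{ij}$.
\end{itemize}
Fix $j$, which we partly suppress in the notation. Let $\tau_1>\dots>\tau_r>0$
be the distinct $j$-times. Put $X^0=\0$ and $X^s=X_j(\tau_s)$, so that
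$X^0\prec\dots\prec X^r$. For $T\in\DDD'$ we define the following elements of
$\DDD$.
\begin{itemize}
\item $A^s(T)$ arises from $X^{s-1}$ by writing $T_{iq}$ in position $i$ for
each $(i,q)$ of $j$-time $\tau_s$, and writing $L_i$ for each star $i$ of
$j$-time $\tau_s$ with $T_i=1$.
\item $B^s(T)$ arises from $X^s$ by writing $\oo$ for each star $i$ of $j$-time
$\tau_s$ with $T_i=-1$.
\item $Z(T)$ arises from $X^r$ by writing $T_i$ for each idle star $i$.
\end{itemize}
Finally, let
\begin{equation}\label{eq:derived}
\begin{split}
f'_j(T):={}&\sum_{s=1}^r\Big(f_j(A^s(T))+f_j(B^s(T))-f_j(X^{s-1})-f_j(X^s)\Big)\\
&+\Big(f_j(Z(T))-f_j(X^r)\Big).
\end{split}
\end{equation}
This function is normalized and integer. Each coordinate of $\DDD'$ enters
exactly one of its $r+1$ terms.

\begin{lem}\label{lem:derived}
The functions $f'_j$ are submodular, $f'_j\circ\pi\le f_j$, and
$\sum_jf'_j\ge0$.
\end{lem}
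\begin{proof}
Let $T,U\in\DDD'$, and put $A=A^s(T)\sqcup A^s(U)$ and $B=B^s(T)\sqcap B^s(U)$.
Coordinatewise one checks that
\begin{align*}
A^s(T)\sqcap A^s(U)&=A^s(T\sqcap U),& A\sqcap B&=A^s(T\sqcup U),\\
B^s(T)\sqcup B^s(U)&=B^s(T\sqcap U),& A\sqcup B&=B^s(T\sqcup U).
\end{align*}
For the right column, note that in a lattice coordinate $A_i\preceq B_i=X^s_i$.
In a star of $j$-time $\tau_s$, we have $A_i=L_i$ if and only if
$1\in\{T_i,U_i\}$, and $B_i=L_i$ if and only if $-1\notin\{T_i,U_i\}$. Three
applications of \eqref{eq:sub} now show that the $s$-th term of
\eqref{eq:derived} is submodular. So is the last term, since $Z$ preserves both
operations.

The second claim rests on the greedy bound along a chain, compare
\cite{Edmonds,Kuivinen,Mizutani}. For $Y\preceq X^r$, apply \eqref{eq:sub} to
$Y\sqcap X^s$ and $X^{s-1}$ and sum over $s$. This gives
\[
f_j(Y)\ge\sum_{s=1}^r
\Big(f_j\big((Y\sqcap X^s)\sqcup X^{s-1}\big)-f_j(X^{s-1})\Big).
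\]
Let $T\in\DDD$. The element $(Y\sqcap X^s)\sqcup X^{s-1}$ equals $A^s(\pi T)$
for $Y=T\sqcap X^r$, and it equals $B^s(\pi T)$ for
$Y=(T\sqcup X^r)\sqcap X^r$. Also $(T\sqcup X^r)\sqcup X^r=Z(\pi T)$. Insert the
two bounds into \eqref{eq:three} with $X=X^r$, and use
$f_j(X^r)=\sum_s(f_j(X^s)-f_j(X^{s-1}))$. The result is
$f_j(T)\ge f'_j(\pi T)$.

For the third claim, let $T\in\DDD'$, take a small $\eta>0$, and change the
schedule as follows. A non-idle star gets the time $\lambda_i+\eta T_i$. An idle
star with $T_i\ne\oo$ gets the leaf $T_i$ and the time $\eta$. In a lattice,
each $T_{iq}$ is inserted between $c_{i,q-1}$ and $c_{iq}$ with time
$\lambda_{iq}+\eta$. The path $X_j$ then changes from $X^{s-1}$ to $A^s(T)$ on
$(\tau_s,\tau_s+\eta]$, from $X^s$ to $B^s(T)$ on $(\tau_s-\eta,\tau_s]$, from
$X^r$ to $Z(T)$ on $(0,\eta]$, and nowhere else. The cost changes by
$\eta\sum_jf'_j(T)$, which is non-negative by optimality.
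\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
If $h$ is integer and separable on $\DDD'$, then so is $h\circ\pi$ on $\DDD$. By
Lemma~\ref{lem:derived} it therefore suffices to split the family $(f'_j)$. We
use induction on $\sum_i(|D_i|-2)$, summed over the lattice coordinates.

Suppose some chain of the schedule has an interior element. The interiors of the
intervals of a chain are disjoint and avoid the chain. So the parameter is
smaller for $\DDD'$, and $(f'_j)$ splits by induction.

Otherwise each lattice $D_i$ is a single coordinate of $\DDD'$. This includes
the base case. Consider the graph that joins the lattice coordinate $i$ to the
$s$-th term of $f'_j$ if $\lambda_{i1}+\delta_{ij}=\tau_s$. It has one edge for
each pair $(i,j)$. Label the node $i$ by $\lambda_{i1}$ and each term by its
$\tau_s$. The labels at the ends of the edge $(i,j)$ differ by $\delta_{ij}$. A
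cycle would thus give a vanishing signed sum of distinct powers of two. Hence
the graph is a forest.

Write the elements of $\DDD'$ as $(T,p)$, with star part $T$ and lattice part
$p$. The function
\[
F(T^1,\dots,T^m):=\min_p\sum_jf'_j(T^j,p)
\]
is integer and submodular. It is non-negative on the diagonal, and hence
normalized. Corollary~\ref{cor:many} for class (c) gives integer separable $g^j$
with $\sum_jg^j(T^j)\le F(T^1,\dots,T^m)$ and $\sum_jg^j\ge0$. The functions
\[
\varphi_j(p):=\min_T\big(f'_j(T,p)-g^j(T)\big)
\]
then satisfy $\sum_j\varphi_j\ge0$. Each star enters only one term of
\eqref{eq:derived}, so this minimum can be taken term by term. The last term
yields a constant, and the others yield functions whose incidence graph is the
forest above. All of these are at most $0$ at $p=\0$ and their total is
non-negative, so all vanish there. Lemma~\ref{lem:forest} now gives integer
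separable $e^j\le\varphi_j$ with $\sum_je^j\ge0$. The functions $g^j(T)+e^j(p)$
split $(f'_j)$.
\end{proof}

\section{Tree-Submodular Functions}\label{sec:trees}

Now let $\DDD$ be a product of finite trees with oriented edges. If $d(t,u)$ is
even, let $t\sqcap u=t\sqcup u$ be the midpoint of the path from $t$ to $u$.
Otherwise let $t\sqcap u$ be the tail and $t\sqcup u$ the head of its middle
edge. For rooted trees oriented away from the root, \eqref{eq:sub} defines
Kolmogorov's strongly tree-submodular functions \cite{Kolmogorov}. General
orientations are studied in \cite{Hirai}. In this setting the dual functions
need a constant term.

\begin{theorem}\label{thm:tree}
Let $f_1,\dots,f_m:\DDD\to\ZZ$ satisfy \eqref{eq:sub}. Then \eqref{eq:main}
holds with the $h^j$ ranging over all sums $\sum_ih^j_i(T_i)$ of integer unary
functions.
\end{theorem}
\begin{proof}
Weak duality holds as before. Let $P$ minimize $\sum_jf_j$. Let $N$ be the
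product of the stars formed by the $P_i$ and their neighbours, and denote its
star operations by $\wedge,\vee$. For $T\in N$ put $T^+=T\sqcup P$ and
$T^-=T\sqcap P$. These keep the entries that are out-neighbours and
in-neighbours of $P_i$ respectively, and reset the others to $P_i$. Define
\[
f^P_j(T):=f_j(T^+)+f_j(T^-)-2f_j(P)\le f_j(T)-f_j(P).
\]
For $T,U\in N$, with $A=T^+\sqcup U^+$ and $B=T^-\sqcap U^-$, one checks
coordinatewise that
\begin{align*}
T^+\sqcap U^+&=(T\wedge U)^+,& A\sqcup B&=(T\vee U)^+,\\
T^-\sqcup U^-&=(T\wedge U)^-,& A\sqcap B&=(T\vee U)^-.
\end{align*}
So $f_j^P$ is submodular with respect to $\wedge,\vee$. It vanishes at $P$, and
$\sum_jf_j^P\ge0$ by the choice of $P$. Corollary~\ref{cor:many} gives integer
separable $g^j\le f_j^P$ on $N$ with $\sum_jg^j\ge0$.

For $T\in\DDD$ let $T'_i$ be the neighbour of $P_i$ towards $T_i$, or $P_i$ if
$T_i=P_i$. Put
\[
h^j(T):=f_j(P)+\sum_id(P_i,T_i)\,g^j_i(T'_i).
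\]
Since $\sum_jg^j_i\ge0$ for each $i$, the minimum of $\sum_jh^j$ is
$\sum_jf_j(P)$. It remains to show $h^j\le f_j$. Suppose not, and take $T$ with
$h^j(T)>f_j(T)$ and $\delta=\max_id(P_i,T_i)$ smallest. The inequality
$h^j\le f_j$ holds on $N$, so $\delta\ge2$. We have $h^j(P)=f_j(P)$ and
$h^j(T\sqcap P)+h^j(T\sqcup P)=h^j(T)+h^j(P)$. By \eqref{eq:sub}, one of
$T\sqcap P$ and $T\sqcup P$ also violates the inequality. Its entries are within
distance $\lceil\delta/2\rceil<\delta$ of those of $P$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

Three examples show the limits of Theorem~\ref{thm:main}. In each of them the
minimum of the sum is $0$, and $a,b,c$ denote distinct leaves.

\myparagraph{Classes (b) and (c) cannot be intersected.}
Let $n=2$, $k\ge2$ and $K=(a,b)$. Let $f_1$ be $-1$ at $K$, $0$ at the other
$T\preceq K$, and $1$ elsewhere, and let $f_2=d$. The function $f_1$ is
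$k$-submodular: this is clear if both or neither of the arguments are below $K$,
and otherwise it follows from $U\sqcap K,\,U\sqcup K\preceq K$. An optimal
$h=h^1$ satisfies $-d\le h\le f_1$. Suppose it is integer and signed unified.
The numbers $h_1(a),h_2(b)$ are non-positive with sum at most $-1$, so by
symmetry we may assume $h_1(a)\le-1$. From $h(a,a)\ge0$ we get $h_2(a)\ge1$, and
hence $h_2(b)=-|h_2(a)|\le-1$. From $h(b,b)\ge0$ we get $h_1(b)\ge1$. So
$h(b,a)\ge2>f_1(b,a)$, a contradiction.

\myparagraph{Signs are needed.}
Let $n=1$, $k\ge3$, $f_1=-\sigma_a$ and $f_2=-\sigma_b$. If
$x^j\sigma_{L^j}\le f_j$ with $x^j\ge0$, then $x^j\ge1$. At a leaf other than
$L^1$ and $L^2$, the two functions have sum at most $-2$.

\myparagraph{Three functions need different leaves.}
Add $f_3=-\sigma_c$ to the previous example. If $x^j\sigma_L\le f_j$ with a
common $L$, then two of the $x^j$ are at least $1$ and the third is at least
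$-1$. The dual value is thus at most $-1$.

\medskip
We close with the consequence for VCSPs. If $f_j$ does not depend on coordinate
$i$, then the $h^j_i$ constructed above is non-positive and may be replaced by
zero. The $h^j_i$ are then Lagrange multipliers for the basic linear programming
relaxation. So for finite integer costs from any of the classes in
Theorems~\ref{thm:main}, \ref{thm:lattice} and~\ref{thm:tree}, the dual of this
relaxation has an integer optimal solution. We do not know whether this holds
for every finite-valued language that the relaxation solves.

\end{document}
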